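\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\early}{\mathrm{early}}
\newcommand{\late}{\mathrm{late}}
\title{Early and late capacity losses as newsvendor problems:\\
a short proof of the three-period classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A later loss of production capacity can call for more initial stock than an equal earlier loss. Wang and Dong determined when this happens in a three-period backlogged model with linear costs, independent and identically distributed demand on $\{0,2\eta\}$, and future capacities $(0,2\eta)$ or $(\eta,\eta)$. We give a short, self-contained proof of their full classification, including the order of its six thresholds and all boundary target sets. In each scenario the dynamic program has the same minimizers and optimal cost as an explicit newsvendor problem. This reduction uses convexity and needs no case distinction on the cost ratio. The six thresholds then arise in pairs from three ratios of weights, whose order is immediate.
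\end{abstract}

\section{Introduction}
A planner who knows that capacity will be lost can respond by raising the current inventory target. Jak\v{s}i\v{c} et al.\ \cite[Conjecture 1]{Journal} proposed that the response to an earlier loss is at least as large as the response to an equal later loss. Wang and Dong \cite{WD} disproved this. Their main result, \cite[Theorem 3.2]{WD}, lists both target sets in a three-period family with two-point demand, for every nondegenerate demand probability and every positive cost ratio.

Their proof carries piecewise constant derivatives backward through the Bellman recursion. The later targets move with the cost ratio, so the calculation is made separately below, at and above the myopic critical ratio. For the late loss it is split again at two auxiliary ratios, which do not appear in the theorem. Ten explicit differences of rational functions then place the thresholds and auxiliary ratios in order. We know of no other proof.

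An example shows how this branching can be avoided. Let demand be 0 or 2 with equal probability, and let $G(y)$ be the expected one-period cost at stock level $y$. We will see that, whatever the holding and backlog costs, the early-loss and late-loss targets are the minimizers of
\[
 7G(y)+3G(y-2)\qquad\text{and}\qquad 7G(y)+3G(y-1)+G(y-2),
\]
respectively. With holding cost 1 and backlog cost $1/2$, these functions have slopes $1/4$ and $-1/4$ on $(0,1)$. The first unit is therefore stocked only under the late loss, which is the first counterexample of \cite{WD}.

Our proof has three parts. First, the period-2 order can be fixed by a rule that does not involve the costs: order nothing after zero demand, and use all capacity after positive demand. Second, under this rule the objective collapses, on an interval containing all its minimizers, to a constant plus a weighted sum of translates of $G$. Third, one slope calculation gives all six thresholds, and their order follows from $2p>p+p^2>p^2$ and $3-3p+p^2<3-p$, where $p$ is the probability of positive demand. The period-2 target is never computed.

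Several ingredients have precedents. Minimization of a convex function over a moving interval is classical \cite{Karush}. It underlies the modified base-stock policies of Federgruen and Zipkin \cite{FZ} and appears in derivative form in \cite[Lemma 3.1]{WD}. One half of our Lemma~\ref{lem:rule} is an instance of the familiar growth of base-stock levels with the remaining horizon in stationary capacitated models; compare \cite{FZ}. Writing a capacitated cost as a newsvendor cost for demand plus a shortfall is the approach of Tayur \cite{Tayur} to the stationary infinite-horizon problem. Finally, Wang and Dong observe the period-2 rule in their two reversal regions, as a consequence of the classification \cite[proof of Proposition 3.3]{WD}. Our contribution is to prove the rule first, for all parameters, and to derive from it the exact finite-horizon reduction. None of these earlier results is assumed below.

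Section~\ref{sec:model} fixes the model and notation. Section~\ref{sec:main} proves the classification and draws two consequences of the reduction, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:thresholds} matches our threshold formulas with those of \cite{WD}.

\section{Model and preliminaries}\label{sec:model}
\subsection{Model formulation}
We use the model and notation of \cite{WD}. The demands $D_1,D_2,D_3$ are independent. Each equals $2\eta>0$ with probability $p\in(0,1)$ and zero with probability $u=1-p$. Ending a period with net inventory $x$ costs $\ell(x)=h\max(x,0)+b\max(-x,0)$, where $h,b>0$. With order capacities $q_t$ and $V_4=0$, the recursion is
\begin{equation}\label{eq:bellman}
 J_t(y)=\EE[\ell(y-D_t)+V_{t+1}(y-D_t)],\qquad
 V_t(x)=\min_{0\le z\le q_t}J_t(x+z).
\end{equation}
The early loss has $(q_2,q_3)=(0,2\eta)$ and the late loss has $(q_2,q_3)=(\eta,\eta)$. In scenario $i\in\{\early,\late\}$, the target set $S^i$ consists of the minimizers of $J_1$ on $\mathbb R$, and $C^i$ is the minimum value.

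Put $r=b/h$. Measuring stock in units of $\eta$ and cost in units of $h\eta$, we take $h=\eta=1$ from now on, except in the statement of Theorem~\ref{thm:phase}. Thus $q_2+q_3=2$ in both scenarios. The one-period cost is
\[
 G(y)=J_3(y)=u\ell(y)+p\ell(y-2).
\]
Let $a\in[0,2]$ be its smallest minimizer. Then $G$ is strictly decreasing on $(-\infty,a]$, nondecreasing on $[a,\infty)$, and strictly increasing on $[a+2,\infty)$.

\subsection{Minima over intervals}
Write $f[x,x']=\min_{x\le w\le x'}f(w)$. A convex function $f$ with a minimizer $s$ attains this minimum at the point of the interval nearest to $s$:
\begin{equation}\label{eq:nearest}
 f[x,x']=\begin{cases}f(x'),&x'\le s,\\ f(s),&x\le s\le x',\\ f(x),&s\le x.\end{cases}
\end{equation}
Now slide an interval of fixed length to the right. By \eqref{eq:nearest}, \emph{the minimum is nonincreasing while the left endpoint is at most $s$, and nondecreasing once the right endpoint is at least $s$.} It is also convex in the position of the interval, since its graph is that of $f$ with a horizontal segment inserted at the bottom. Hence every $J_t$ is convex. As $J_t\ge G$, its minimizers form a nonempty compact interval.

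\section{Classification by a newsvendor reduction}\label{sec:main}
\subsection{Target classification}
Let $c=1+u+u^2=3-3p+p^2$ and $r_{\mathrm m}=u/p$. The thresholds of \cite{WD} are
\begin{align}\label{eq:thresholds}
 \tau_1&=\frac{uc}{p(5-3p+p^2)},&
 \tau_2&=\frac{uc}{p(4-2p+p^2)},&
 \tau_3&=\frac{u(3-p)}{3p},\notag\\
 \tau_4&=\frac{3-p-p^2}{2p^2},&
 \tau_5&=\frac{3-2p+p^2-p^3}{p^2(1+p)},&
 \tau_6&=\frac{3-p+p^2-p^3}{p^3}.
\end{align}
Two lemmas remove the two later decisions. Suppose that in period 2 the planner orders nothing if $D_1=0$ and orders $q_2$ if $D_1=2$. An initial level $y$ then leads to the level $y$ or $y-q_3$, and its total expected cost is
\[
 K(y)=G(y)+uJ_2(y)+pJ_2(y-q_3).
\]

\begin{lemma}[Period-2 rule]\label{lem:rule}
In each scenario, $J_1$ and $K$ have the same minimizers and the same minimum value.
\end{lemma}
\begin{proof}
For the early loss $q_2=0$, so $J_1=K$. For the late loss let $[s_-,s_+]$ be the set of minimizers of $J_2$. We have
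\begin{equation}\label{eq:J1}
 J_1(y)=G(y)+uJ_2[y,y+1]+pJ_2[y-2,y-1]\le K(y).
\end{equation}
By \eqref{eq:nearest}, equality holds whenever $[y-1,y]$ contains a minimizer of $J_2$, that is, for $s_-\le y\le s_++1$. It therefore suffices to show that every minimizer of $J_1$ lies in this range.

Write $J_2=G+H$, where $H(y)=uG[y,y+1]+pG[y-2,y-1]$. By \eqref{eq:nearest}, $H$ is nonincreasing for $y\le a$, is nondecreasing for $y\ge a+1$, and equals $uG(y)+pG(y-1)$ in between. In particular $a\le s_-\le a+1$.

For $y\ge s_++1$, all three terms of $J_1$ in \eqref{eq:J1} are nondecreasing, and the second is $uJ_2(y)$, which increases strictly. For $y\le s_-$, the third term is $pJ_2(y-1)$, so
\[
 J_1(y)=\{G(y)+pG(y-1)\}+pH(y-1)+uJ_2[y,y+1].
\]
The last two terms are nonincreasing there, because $y-1\le a$ and $y\le s_-$. The expression in braces decreases strictly for $y\le a$. It also does so on $[a,s_-]$, where it equals $J_2(y)-uG(y)$. Thus $J_1$ decreases strictly up to $s_-$ and increases strictly from $s_++1$ on.
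\end{proof}

\begin{lemma}[Newsvendor reduction]\label{lem:news}
For $i\in\{\early,\late\}$, the function $F^i$ below has minimizer set $S^i$ and minimum value $C^i$:
\begin{equation}\label{eq:F}
\begin{aligned}
 F^{\early}(y)&=cG(y)+(p+p^2)G(y-2)+2puG(a),\\
 F^{\late}(y)&=cG(y)+(p+pu)G(y-1)+p^2G(y-2)+puG(a).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Substituting $J_2(y)=G(y)+uG[y,y+q_3]+pG[y-2,y-q_2]$ into $K$ gives
\begin{align}\label{eq:K}
 K(y)={}&(1+u)G(y)+pG(y-q_3)+u^2G[y,y+q_3]+p^2G[y-2-q_3,y-2]\notag\\
 &+pu\{G[y-2,y-q_2]+G[y-q_3,y]\}.
\end{align}
Regard a single point as an interval of length zero. Every moving interval in \eqref{eq:F} and \eqref{eq:K} has left endpoint at most $y$ and right endpoint at least $y-2$. Every term is therefore nonincreasing for $y\le a$ and nondecreasing for $y\ge a+2$, and the term in $G(y)$ is strictly monotone on both ranges. So all minimizers of $K$ and of $F^i$ lie in $[a,a+2]$.

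For such $y$ we have $y-2\le a\le y$. Hence $G[y,y+q_3]=G(y)$ and $G[y-2-q_3,y-2]=G(y-2)$. For the early loss, both intervals inside the braces equal $[y-2,y]$, so the braces give $2G(a)$. For the late loss, they are the two halves of $[y-2,y]$. One half contains $a$, and the point of the other half nearest to $a$ is their common endpoint $y-1$. The braces then give $G(a)+G(y-1)$. In both scenarios $K=F^i$ on $[a,a+2]$, and Lemma~\ref{lem:rule} completes the proof.
\end{proof}

\begin{theorem}[Wang and Dong {\cite[Theorem 3.2]{WD}}]\label{thm:phase}
Let $0<p<1$ and $h,b,\eta>0$. Then
\[
 0<\tau_1<\tau_2<\tau_3<r_{\mathrm m}<\tau_4<\tau_5<\tau_6,
\]
and
\begin{equation}\label{eq:targetsets}
 \eta^{-1}S^{\early}=\begin{cases}
 \{0\},&r<\tau_2,\\{}[0,2],&r=\tau_2,\\
 \{2\},&\tau_2<r<\tau_5,\\{}[2,4],&r=\tau_5,\\ \{4\},&r>\tau_5,
 \end{cases}\qquad
 \eta^{-1}S^{\late}=\begin{cases}
 \{0\},&r<\tau_1,\\{}[0,1],&r=\tau_1,\\ \{1\},&\tau_1<r<\tau_3,\\
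 {}[1,2],&r=\tau_3,\\ \{2\},&\tau_3<r<\tau_4,\\{}[2,3],&r=\tau_4,\\
 \{3\},&\tau_4<r<\tau_6,\\{}[3,4],&r=\tau_6,\\ \{4\},&r>\tau_6.
 \end{cases}
\end{equation}
At $r=r_{\mathrm m}$ this gives $S^{\early}=S^{\late}=\{2\eta\}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:news} we need only minimize $F^i$. The slopes of $G$ on $(-\infty,0)$, $(0,2)$ and $(2,\infty)$ are $-r$, $u-pr$ and $1$. So $F^i$ decreases strictly for $y\le0$ and increases strictly for $y\ge4$. In between it is affine on the intervals $I_j$ of its scenario in the table below and on their translates $I_j+2$. Let $L_j$ be the total weight in \eqref{eq:F} of the terms $G(y-k)$ with $k$ to the left of $I_j$, and $R_j$ the total weight of those with $k$ to its right.
\begin{center}
\begin{tabular}{clccc}\toprule
$j$&Scenario&$I_j$&$L_j$&$R_j$\\\midrule
1&late&$(0,1)$&$c$&$2p$\\
2&early&$(0,2)$&$c$&$p+p^2$\\
3&late&$(1,2)$&$c+p+pu=3-p$&$p^2$\\\bottomrule
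\end{tabular}
\end{center}
The slope of $F^i$ is $L_j(u-pr)-R_jr$ on $I_j$, and $L_j+R_j(u-pr)$ on $I_j+2$. Both expressions decrease strictly in $r$. With $\lambda_j=R_j/L_j$, they vanish respectively at
\begin{equation}\label{eq:pairs}
 \frac{u}{p+\lambda_j}=\tau_j\qquad\text{and}\qquad\frac{u+1/\lambda_j}{p}=\tau_{j+3};
\end{equation}
Appendix~\ref{app:thresholds} writes out the substitution. Down the table $L_j$ is nondecreasing and $R_j$ is strictly decreasing. Hence $\lambda_1>\lambda_2>\lambda_3>0$, and \eqref{eq:pairs} gives the asserted order of the thresholds around $r_{\mathrm m}=u/p$.

From left to right on $[0,4]$, the two slopes of $F^{\early}$ thus have the signs of $\tau_2-r$ and $\tau_5-r$. The four slopes of $F^{\late}$ have the signs of $\tau_1-r$, $\tau_3-r$, $\tau_4-r$ and $\tau_6-r$. Each function falls on the pieces whose threshold is below $r$, is constant on a piece whose threshold equals $r$, and rises on the rest. This is \eqref{eq:targetsets}.
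\end{proof}

\subsection{Cost comparison}
Wang and Dong also show that the early loss is strictly more expensive on the reversal intervals $(\tau_1,\tau_2)$ and $(\tau_4,\tau_5)$ \cite[Proposition 3.3]{WD}. Because Lemma~\ref{lem:news} preserves optimal costs, it gives this inequality directly, and on a larger range.

\begin{proposition}\label{prop:cost}
If $0<r\le\tau_2$ or $r_{\mathrm m}<r\le\tau_5$, then $C^{\early}>C^{\late}$.
\end{proposition}
\begin{proof}
We have $a=0$ in the first range and $a=2$ in the second, so $a\in S^{\early}$ by Theorem~\ref{thm:phase}. Put $\delta_k=G(a-k)-G(a)$. Then $\delta_1>0$, and $\delta_2\ge2\delta_1$ by convexity. Therefore
\[
 C^{\early}-C^{\late}\ge F^{\early}(a)-F^{\late}(a)=p\{\delta_2-(1+u)\delta_1\}\ge p^2\delta_1>0.\qedhere
\]
\end{proof}

\subsection{Economic interpretation}
Up to a positive factor and an additive constant, $F^i(y)$ is the newsvendor cost $\EE\ell(y-Z^i-D_1)$. Here $Z^i\in\{0,1,2\}$ is an independent shortfall whose probabilities are proportional to the weights of $G(y)$, $G(y-1)$ and $G(y-2)$ in \eqref{eq:F}.

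Consider an initial level in $[a,a+2]$ and the two histories with exactly one positive demand in the first two periods. Under the early loss, both can return to the myopic level $a$ in period 3. Under the late loss, one of them is held at $y-1$. This is the substitution between initial stock and terminal capacity described in \cite[Section 3.3]{WD}. It raises the weight of a positive shortfall from $p+p^2$ to $2p$, so $\lambda_1>\lambda_2$, and this one inequality creates both reversal intervals. At the same time, period-2 production lowers the weight of a shortfall of two units from $p+p^2$ to $p^2$. The resulting inequality $\lambda_2>\lambda_3$ creates the intervals $(\tau_2,\tau_3)$ and $(\tau_5,\tau_6)$, on which the conjectured order holds strictly.

\section{Conclusion}\label{sec:conclusion}
In the three-period family of Wang and Dong, each capacity scenario reduces to one newsvendor problem, and three ratios of its weights determine the whole classification. Lemmas~\ref{lem:rule} and~\ref{lem:news} do not use linearity of the costs: their proofs apply unchanged to any convex $\ell:\mathbb R\to[0,\infty)$ that vanishes only at zero. The reduction identifies minimizers and optimal costs; it does not assert that $J_1$ and $F^i$ agree at other stock levels. It also uses the particular demand support and capacities, and we make no claim about other demand laws or longer horizons.

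\appendix
\section{Threshold calculations}\label{app:thresholds}
The table gives $\lambda_1=2p/c$, $\lambda_2=p(1+p)/c$ and $\lambda_3=p^2/(3-p)$. With $c=3-3p+p^2$,
\begin{align*}
 p+\lambda_1&=\frac{p(5-3p+p^2)}{c},& u+\frac1{\lambda_1}&=\frac{3-p-p^2}{2p},\\
 p+\lambda_2&=\frac{p(4-2p+p^2)}{c},& u+\frac1{\lambda_2}&=\frac{3-2p+p^2-p^3}{p(1+p)},\\
 p+\lambda_3&=\frac{3p}{3-p},& u+\frac1{\lambda_3}&=\frac{3-p+p^2-p^3}{p^2}.
\end{align*}
Thus the expressions in \eqref{eq:pairs} are those in \eqref{eq:thresholds}.

\end{document}
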